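# A Short Proof that Directed and Undirected Cuts Are Equally Strong for Vertex-Biconnectivity Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ljubić introduced two cut formulations for making a connected graph vertex-biconnected at minimum cost. Both are defined on the block-cut tree: one is undirected, and the other is directed and rooted at a block-vertex. She showed that the linear relaxation of the directed model projects exactly onto that of the undirected one. We give a shorter, self-contained proof of this theorem. It keeps her splitting of each edge into two arcs of half the weight, but verifies the directed constraints by two substitutions into a single inequality. The edge-connectivity lemma and the nested case analysis of the original proof are replaced by one use of the triangle inequality.

**Keywords:** biconnectivity augmentation; block-cut tree; linear relaxation; cut inequalities; graph orientation

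## 1 Augmenting a Graph to Vertex-Biconnectivity

A communication network should stay connected when one of its nodes fails. If an existing network lacks this property, one wants to buy the cheapest set of links that provides it.

**Definition 1. [V2AUG]** *The input consists of a vertex-biconnected graph $G=(V,E)$ with positive edge costs and a connected spanning subgraph $G_0=(V,E_0)$ that has a cut-vertex. The task is to find a cheapest subset of $E\setminus E_0$ whose addition makes $G_0$ vertex-biconnected.*

The problem goes back to Eswaran and Tarjan [3], and Khuller and Thurimella [5] gave a 2-approximation for it. Exact methods for related design problems rest on cut inequalities, such as those studied by Grötschel, Monma and Stoer [4]. These models can often be strengthened by directing the edges, as shown by Magnanti and Raghavan [7] for edge-connectivity and by Chimani et al. [1] for vertex-connectivity.

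For V2AUG, Ljubić [6] formulated an undirected model, UCut, and a directed model, DCut. Her main theoretical result [6, Theorem 4] is that their linear relaxations are equally strong. Her argument is the only proof of this result known to us.

**Our Contribution.** We prove the same theorem more simply. After giving weight one to the tree edges, we restate the undirected constraints as one inequality that holds for *every* vertex set, including degenerate ones (Lemma 1). One substitution then gives the directed vertex-connectivity constraints. A second substitution, together with the triangle inequality, gives the directed edge-connectivity constraints. No external result is used.

Several ingredients are borrowed. The half-and-half splitting is the one used in [6], and it is also familiar from edge-connectivity models (cf. [7]). Deleting the cut-vertex at the end of a crossing tree edge comes from [6, Lemma 2]. The observation behind our Lemma 1 occurs in the last subcase of the proof of [6, Theorem 4], and the triangle inequality for cuts is classical [2]. What we add is the form of Lemma 1 and the triangle argument, which make the remaining cases unnecessary. Section 2.3 compares the two proofs.

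**The Block-Cut Graph.** The *block-cut tree* $T=(V_T,E_T)$ has a vertex for each block and for each cut-vertex of $G_0$. Each cut-vertex is joined to the blocks that contain it. Let $V_C\subset V_T$ be the set of cut-vertices; the other vertices of $T$ are *block-vertices*. In [6], a block consisting of just two cut-vertices is replaced by an edge between them. With or without this replacement, $T$ has the following properties:

- **(T1)** Every edge of $T$ has an end in $V_C$.
- **(T2)** Every vertex of $V_C$ has at least two neighbors in $T$.

The first holds because no two block-vertices are adjacent, and the second because a cut-vertex lies in at least two blocks.

The edges of $E\setminus E_0$ are mapped to a set $E_A$ of loop-free *augmentation edges* on $V_T$. This yields the *block-cut graph* $G_{BC}=(V_T,E_T\cup E_A)$. The details of the mapping do not matter here: our proof applies to any tree and any set $V_C$ satisfying (T1) and (T2), with any set $E_A$. Parallel edges, if present, have separate variables.

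## 2 Two Cut-Based Relaxations

For $S\subseteq V_T$, let $\delta(S)$ be the set of edges of $G_{BC}$ with exactly one end in $S$. Let $\delta_v(S)$ consist of the edges of $\delta(S)$ that are not incident with $v$. We write $x(D)=\sum_{e\in D}x_e$, and we extend every vector $x$ indexed by $E_A$ by setting

$$x_e=1\qquad\text{for all } e\in E_T.$$

For $a,b\in V_T$, put $d_S(a,b)=1$ if $S$ contains exactly one of $a$ and $b$, and $d_S(a,b)=0$ otherwise. Since $d_S(a,b)=|\mathbf 1_S(a)-\mathbf 1_S(b)|$, the function $d_S$ satisfies the triangle inequality.

### 2.1 The Undirected Relaxation

The polytope $\mathcal P_{UCut}$ consists of all $x\in[0,1]^{E_A}$ such that

$$x(\delta_v(W))\ge 1\qquad \forall v\in V_C,\ \ \forall W:\ \emptyset\ne W\subsetneq V_T\setminus\{v\},\ \ \delta_v(W)\cap E_T=\emptyset. \tag{1}$$

It is convenient to remove the side conditions on $W$.

**Lemma 1.** *Let $x\in\mathcal P_{UCut}$. For all $v\in V_C$, all $S\subseteq V_T$ and all $a,b\in V_T\setminus\{v\}$,*

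$$x(\delta_v(S))\ge d_S(a,b). \tag{2}$$

*Proof.* This is immediate if $d_S(a,b)=0$ or if $\delta_v(S)$ contains a tree edge. Otherwise, $W=S\setminus\{v\}$ contains exactly one of $a,b$, and $\delta_v(W)=\delta_v(S)$ contains no tree edge. Hence (1) applies to $W$. □

### 2.2 The Directed Relaxation

Replace each edge $\{i,j\}$ of $G_{BC}$ by the two arcs $(i,j)$ and $(j,i)$, and fix a root $r\in V_T\setminus V_C$. In [6] the root is a leaf of $T$, which by (T2) is a special case. Let $\delta^-(S)$ and $\delta^+(S)$ be the sets of arcs entering and leaving $S$. Let $\delta_v^-(S)$ and $\delta_v^+(S)$ be the same sets without the arcs incident with $v$.

The polytope $\mathcal P_{DCut}$ consists of all vectors $z$ on the arcs, with entries in $[0,1]$, such that

$$z_{ij}+z_{ji}=1\qquad\forall\{i,j\}\in E_T, \tag{3}$$

$$z_{ij}+z_{ji}\le 1\qquad\forall\{i,j\}\in E_A, \tag{4}$$

$$z(\delta^-(S))\ge1,\quad z(\delta^+(S))\ge 1\qquad\forall S:\ \emptyset\ne S\subseteq V_T\setminus\{r\}, \tag{5}$$

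$$z(\delta_v^-(S_1))+z(\delta_v^+(S_2))\ge1\qquad\forall v\in V_C,\ \ \forall S_1,S_2:\ \emptyset\ne S_1,S_2\subseteq V_T\setminus\{r,v\}. \tag{6}$$

The map $\operatorname{Proj}_x$ sends $z$ to the vector $x$ given by $x_{ij}=z_{ij}+z_{ji}$ for $\{i,j\}\in E_A$.

**Theorem 1. [Ljubić]** *If $T$ and $V_C$ satisfy (T1) and (T2), and $r\in V_T\setminus V_C$, then*

$$\operatorname{Proj}_x(\mathcal P_{DCut})=\mathcal P_{UCut}.$$

*In particular, this holds for every instance of V2AUG with any block-vertex as the root.*

*Proof.*

**$\operatorname{Proj}_x(\mathcal P_{DCut})\subseteq\mathcal P_{UCut}$:** Let $x$ be the projection of $z\in\mathcal P_{DCut}$. By (4), $x\in[0,1]^{E_A}$. Take $v$ and $W$ as in (1). Complementing $W$ within $V_T\setminus\{v\}$ does not change $\delta_v(W)$, so we may assume $r\notin W$. Then (6) with $S_1=S_2=W$ is exactly (1).

**$\mathcal P_{UCut}\subseteq\operatorname{Proj}_x(\mathcal P_{DCut})$:** Given $x\in\mathcal P_{UCut}$, set $z_{ij}=z_{ji}=x_{ij}/2$ for every edge $\{i,j\}\in E_T\cup E_A$. Then $z$ has entries in $[0,1]$, projects to $x$, and satisfies (3) and (4). Moreover,

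$$z(\delta^\pm(S))=\tfrac12\,x(\delta(S))\qquad\text{and}\qquad z(\delta_v^\pm(S))=\tfrac12\,x(\delta_v(S)).$$

For (6), apply (2) to each $S_k$, $k=1,2$, with $a\in S_k$ and $b=r$. Both summands of (6) are then at least $1/2$.

For (5), take a tree edge $\{u,v\}\in\delta(S)$, which exists because $T$ is connected. By (T1) we may assume $v\in V_C$, and by (T2) the vertex $v$ has a second tree neighbor $w\neq u$. The edges $\{u,v\}$ and $\{v,w\}$ have weight one and do not belong to $\delta_v(S)$. Hence (2) and the triangle inequality give

$$
\begin{aligned}
x(\delta(S))&\ \ge\ d_S(u,v)+d_S(v,w)+x(\delta_v(S))\\
&\ \ge\ d_S(u,v)+d_S(v,w)+d_S(w,u)\ \ge\ 2\,d_S(u,v)\ =\ 2,
\end{aligned}\tag{7}
$$

and (5) follows. □

Both arcs of an augmentation edge carry the cost of that edge, so the projection preserves the objective value. The two relaxations therefore give the same lower bound for every cost vector.

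### 2.3 Comparison with the Original Proof

The proof in [6] verifies (6) by contradiction, through three nested case distinctions:

1. whether $S_1$ and $S_2$ define the same cut;
2. whether $v$ is an end of one of two distinct tree edges chosen from the two cuts;
3. whether a tree edge of the affected cut survives the deletion of $v$.

Our proof bounds each summand separately, so $S_1$ and $S_2$ are never compared. The first two distinctions disappear, and the third becomes Lemma 1. This also covers the case in which both chosen edges are incident with $v$, as happens when $T$ is a star. The preprint of [6] passes over that case, although its argument is easily repaired.

For (5), the original proof invokes a separate lemma on cuts containing exactly one tree edge. A complete argument along those lines must treat the other cuts separately. It must also check that the set passed to (1) avoids $v$ and leaves both sides of the cut nonempty. The chain (7) needs none of these steps. It says that $x$ gives every cut at least the weight that the unit triangle $uvw$ gives it, and a cut that meets a triangle meets it twice. The edge-connectivity lemma [6, Lemma 2] is the special case of (7) in which one tree edge crosses the cut.

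Neither (T1) nor (T2) can be dropped from Theorem 1. Let $T$ be the path $r,a,b,c$, and let $E_A=\{\{r,b\},\{r,c\}\}$ with $x_{rb}=1$ and $x_{rc}=0$. For $V_C=\{a\}$ only (T1) fails, and for $V_C=\{a,c\}$ only (T2) fails. In both cases (1) reduces to $x_{rb}+x_{rc}\ge1$, so $x\in\mathcal P_{UCut}$. However, $x(\delta(\{c\}))=1$, whereas (3) and (5) force this value to be at least $2$ for every projected point.

## 3 Conclusions

We have given a short proof that the directed cut relaxation of V2AUG, rooted at a block-vertex, projects exactly onto the undirected one. The proof uses only that the block-cut tree is connected and that each of its edges extends to a two-edge path with a cut-vertex in the middle. The undirected constraints at that cut-vertex supply the third side of a triangle, and this provides the factor two that the half-and-half splitting requires.
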